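# Three Tiers beyond Binary Signals: Incentives for Due Diligence under a Hazard Rate Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal pays a risk neutral agent, who has limited liability, to investigate a deal that is either good or bad. Keppo and Li (2025) prove that three payment levels maximize profit when returns have finite support, the signal is binary and symmetric, and effort costs are convex. We remove the last two restrictions. Signals may have any number of realizations, provided that efforts are ranked by a hazard rate order on the strength of misleading evidence. Under standard compactness and continuity conditions, a three tier contract is then optimal for every lower semicontinuous cost. The order covers Gaussian, logistic and Laplace noise as well as the original model. With capped payments and return densities that have a monotone likelihood ratio, a threshold contract with a single bonus is optimal, and no symmetry is needed. A converse shows that three tiers can fail when the hazard rate comparison is violated, even if efforts are ranked in the Blackwell order.

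## 1 Introduction

This paper asks how many payment levels an investment firm needs in order to motivate due diligence. An investment committee (the principal) depends on an analyst (the agent) whose effort and findings are private. The deal's return is eventually observed even if the firm passes, so pay can depend on both the report and the return. In this setting, Keppo and Li (2025) show that zero and two bonuses are enough.

Their agent learns only "good" or "bad", with an accuracy that she buys at a convex cost. Her first order condition then reduces the design problem to a linear program with three constraints. Actual findings come with degrees of confidence, and this changes the problem. The principal can offer a separate bet for each level of confidence. The agent can cut her effort and change her bets at the same time, and her objective need not be concave. Counting constraints no longer bounds the number of tiers.

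We keep the two state model and establish three results. The first two assume a compact effort set, signals that vary continuously with effort, and a lower semicontinuous cost. They also assume that efforts are ranked by the order of Definition 1.

1. **Three tiers.** For finitely supported returns, an optimal contract pays two bonuses and nothing else (Theorem 1). One rewards a pessimistic report followed by the return most indicative of a bad deal. The other rewards an optimistic report followed by the return most indicative of a good deal. Signals may be continuous and asymmetric, and costs need be neither convex nor increasing.
2. **Thresholds.** If payments are capped and returns have positive densities with the monotone likelihood ratio property (MLRP), an optimal contract pays either the cap or zero, according to two return thresholds (Theorem 2).
3. **A converse.** Take any experiment with unbounded likelihood ratios in both directions. Take any second experiment that separates the states less in total variation and violates the hazard rate comparison with the first at finite strengths of evidence. There is an environment with four efforts, including these two, in which every three tier contract is strictly suboptimal (Theorem 3).

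### 1.1 Literature

**Elicitation and scoring rules.** The closest work is Keppo and Li (2025), whose three tier theorem is the case of Theorem 1 with symmetric binary signals and continuous convex costs. Menus with two schedules are known as V-shaped scoring rules. Li et al. (2022) show their optimality for binary effort and bounded scores in one dimension. They also describe the result of Zermeño (2011) that such a rule minimizes expected transfers in his two state model. As we understand that model, effort is the probability that a fixed experiment succeeds, and we claim no novelty for that case.

Wu (2024, revised 2026) characterizes when cutoff transfers are optimal for locating a continuous state under symmetric noise and a budget. His result for precision maximization allows general costs, while his result for payment minimization assumes smooth convex costs. We study profit maximization with a binary state, an arbitrary prior and a noisy return.

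**Incentives for experts.** Whitmeyer and Zhang (2022) and Xia (2025) find the cheapest implementation of a given experiment when the agent learns flexibly. Xia allows a noisy contractible outcome. For binary experiments he obtains contracts that pay only when report and outcome agree, and our Lemma 2 is in the same spirit. Our agent cannot learn flexibly, and we show that two schedules suffice even when she acts on a continuum of posteriors. Häfner and Taylor (2022) study an adviser who may misstate the strength of her findings, and find that some reports are optimally pooled.

**Methods.** Replacing a contract by a simpler one with the same expected pay, and then using a crossing property, is the method of Innes (1990). Wu (2024) also uses it. Here we match two expectations at once, and we need a separate argument that extra effort benefits the principal. Our order is built from the hazard rate order (Shaked and Shanthikumar, 2007). Its sufficient condition in Proposition 1 is a version of the variability order of Whitt (1985), with the mode fixed at the prior.

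## 2 Model

The principal chooses between a safe investment that returns $1$ and a risky one that returns $v\ge0$. The state is $h$ with probability $p\in(0,1)$ and $l$ otherwise. The return has distribution $F_l$ or $F_h$, with finite means $\mu_l<1<\mu_h$. It is observed ex post whichever investment is made. Both parties are risk neutral.

The agent privately chooses an effort $e\in E$ at cost $c(e)\ge0$. She then privately observes a signal $\sigma$ with law $P_e^l$ or $P_e^h$, which is independent of $v$ given the state. Let $L=dP_e^h/dP_e^l\in[0,\infty]$ be its likelihood ratio, and let $q$ be the posterior probability of $h$.

**Assumption 1 (Regularity).** $E$ is a compact metric space, $c$ is lower semicontinuous, and the law of $q$ is weakly continuous in $e$.

This holds whenever $E$ is finite. To compare efforts, define for $1\le z<\infty$

$$A_e^+(z)=P_e^l[L>z],\qquad A_e^-(z)=P_e^h[1/L>z].$$

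These are the probabilities of evidence that points the wrong way with strength above $z$. We record conclusive evidence at the point $\infty$, and neutral evidence separately:

$$A_e^+(\infty)=P_e^h[L=\infty],\qquad A_e^-(\infty)=P_e^l[L=0],\qquad N_e=P_e^l[L=1]=P_e^h[L=1].$$

**Definition 1 (Sharper effort).** Effort $e'$ is sharper than $e$, written $e\preceq e'$, if $N_e\ge N_{e'}$ and, for both signs,

$$A_e^\pm(z)\,A_{e'}^\pm(z')\ \ge\ A_e^\pm(z')\,A_{e'}^\pm(z)\qquad\text{for all }1\le z<z'\le\infty.\tag{1}$$

Condition (1) says that $A^\pm_{e'}/A^\pm_e$ is nondecreasing. A sharper investigation eliminates weakly misleading findings faster than strongly misleading ones. The order does not depend on the prior, and an uninformative effort lies below every effort.

**Assumption 2 (Ordered diligence).** For any $e,e'\in E$, either $e\preceq e'$ or $e'\preceq e$.

**Proposition 1.** *Suppose the posterior laws under $e$ and $e'$ have densities $\pi_e,\pi_{e'}$ with respect to a common measure, and*

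$$\pi_e(q)\pi_{e'}(q')\ge\pi_e(q')\pi_{e'}(q)\quad\text{whenever }p\le q<q'\text{ or }q'<q\le p.$$

*Then $e\preceq e'$. Moreover, Assumption 2 holds in each of the following cases:*

- *(a) signals are binary, and effort moves both posteriors weakly away from the prior;*
- *(b) $\sigma=e+\xi$ in state $h$ and $\sigma=-e+\xi$ in state $l$, where $e\ge0$ and $\xi$ is standard Gaussian, logistic or Laplace;*
- *(c) the agent observes a fixed experiment with probability $e$, and otherwise knows that she has learned nothing;*
- *(d) the posterior is distributed as $\mathrm{Beta}(p/e,(1-p)/e)$, where $e>0$.*

The proof is in Appendix B.1. Case (a) includes the model of Keppo and Li.

### 2.1 Contracts

A contract $S$ is a menu of nonnegative payment schedules $r(v)$. A schedule matters only through the pair

$$x(r)=(1-p)\,\mathbb E[r(v)\mid l],\qquad y(r)=p\,\mathbb E[r(v)\mid h].$$

We require the set $M$ of these pairs to be compact, so that a best schedule exists. The agent reports a posterior and is paid by a schedule that is best at that posterior. We write the payment as $S(q,v)$. Truthful reporting is then weakly optimal, and by the revelation principle this format is without loss. The expected payment and the gross investment return are

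$$T(e;S)=\int\max_{(x,y)\in M}\{x\,dP_e^l+y\,dP_e^h\},\qquad V(e)=\mathbb E_e\max\{1,\mathbb E[v\mid\sigma]\}.$$

Here and below, a homogeneous function of $(dP^l,dP^h)$ is evaluated at densities with respect to $P^l+P^h$.

The agent maximizes $T(e;S)-c(e)$. She breaks ties, in effort and in reporting, in the principal's favor. As in Keppo and Li, there is no separate participation constraint. The principal maximizes

$$\mathrm{Rev}(S)=V(e)-T(e;S),$$

evaluated at the chosen effort. Let $V_0=\max\{1,p\mu_h+(1-p)\mu_l\}$ be the return without information.

## 3 Optimal Contracts

Following Keppo and Li, a contract is *three tier* if all its payments lie in a set $\{0,r_1,r_2\}$. For finitely supported returns with mass functions $f_l,f_h$, let $v_-$ minimize and $v_+$ maximize $f_h/f_l\in[0,\infty]$ over the support.

**Definition 2 (Two bonus contract).** A two bonus contract has bonuses $r_1,r_2\ge0$ and a belief cutoff $\hat q$ such that

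$$S(q,v)=\begin{cases}r_1&\text{if }q<\hat q\text{ and }v=v_-,\\ r_2&\text{if }q\ge\hat q\text{ and }v=v_+,\\ 0&\text{otherwise.}\end{cases}$$

The cutoff $\hat q$ is the belief at which the agent is indifferent between the two bets. It need not equal the belief at which the principal starts to invest.

One might expect graded confidence to call for graded pay. However, a rich menu lets a poorly informed agent hedge by choosing a cautious bet. Removing the cautious bets hurts her most when her evidence is weak, which is the more likely outcome when she shirks.

**Theorem 1 (Three tier optimality).** *Suppose that Assumptions 1 and 2 hold and that returns have finite support. Then some optimal contract is a two bonus contract, and hence is three tier.*

The proof, in Appendix A, starts from an arbitrary contract and the effort $e^*$ that it induces. It handles deviations in the two directions differently.

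1. **Less effort.** We choose two bets that reproduce the agent's expected loss from errors at $e^*$, separately for good news and for bad news. Condition (1) implies that every less sharp effort becomes weakly less attractive. The two bets also cost weakly less at $e^*$.
2. **More effort.** The agent may now prefer a sharper effort. Measured per unit of total variation between the two signal laws, sharper effort raises the value of information and lowers expected pay. If the contract is profitable at $e^*$, such a deviation weakly increases profit.

Three tiers cannot be reduced to two. Let $p=1/3$, and let $v\in\{0,2\}$ reveal the state. Suppose the agent can learn nothing for free or learn the state at cost $c\in(0,1/6)$. Inducing her to learn costs at least $2c$. Attaining this bound requires the three payments $0$, $3c/2$ and $3c$ (Appendix B.3).

### 3.1 Capped Payments with MLRP

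A bonus concentrated on one return can be large. Suppose now that every payment must lie in $[0,B]$, where $0<B<\infty$. A *threshold contract* pays $B$ if $q<\hat q$ and $v\le\underline v$, or if $q\ge\hat q$ and $v\ge\bar v$. It pays zero otherwise. The thresholds may be endpoints of the support, including $\infty$.

**Theorem 2 (Threshold optimality).** *Suppose that Assumptions 1 and 2 hold and that payments are capped at $B$.*

- *(a) If $F_l,F_h$ have positive densities on a common interval and $f_h/f_l$ is nondecreasing, some optimal contract is a threshold contract.*
- *(b) If returns have finite support, some optimal contract has two schedules and payments in a set $\{0,r_1,r_2,B\}$.*

Keppo and Li obtain a single bonus for finite returns and uncapped payments when the prior and the return distributions are symmetric. In part (a), the two thresholds absorb any asymmetry, so a single bonus still suffices.

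### 3.2 When Three Tiers Fail

The proof of Theorem 1 only compares the induced effort with each alternative. The next result shows that one failed comparison can overturn the conclusion. We identify an effort with its experiment, and let $\tau=\int(dP^h-dP^l)_+$ denote the total variation distance between its two signal laws.

**Theorem 3 (Converse).** *Let $P$ be an experiment with $A_P^\pm(z)>0$ for both signs and all finite $z\ge1$. Let $Q$ be an experiment with $\tau_Q<\tau_P$. Suppose that (1), with $e=Q$ and $e'=P$, fails for some sign and some finite $z<z'$.*

*Then there is an environment with two returns, no cap and four efforts in which one contract earns strictly more than every three tier contract. The efforts are $P$, $Q$, an uninformative effort, and an effort $P'\preceq P$.*

For example, let $P$ be the Gaussian experiment with $e=1$, and let $Q$ be a symmetric binary signal with accuracy $0.6$. The four efforts then form a chain in the Blackwell order, with nondecreasing costs (Appendix B.2). So the Blackwell order cannot replace Assumption 2. We do not claim that Assumption 2 is necessary for every fixed set of efforts.

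## 4 Numerical Example

Let $p=1/3$. In state $h$ the return is $3/2$, and in state $l$ it is $0$ or $3/2$ with equal probability. Effort $0$ is free and uninformative. Efforts $1$ and $2$ cost $0.0015$ and $0.006$. Each yields a symmetric binary finding whose accuracy the agent observes. The accuracy is $0.9$ with probability $1/4$ under effort $1$ and $3/4$ under effort $2$, and it is $0.6$ otherwise. Proposition 1 applies, and $V(e)=1+\tau_e/6$ with $\tau_1=0.35$ and $\tau_2=0.65$.

**Contracts.** We compare a linear share of the firm's realized return with the optimal contract. By Theorem 1, it suffices to search over two bonus contracts.

Consider the expected payment at effort $2$, divided by the increase in expected pay from effort $1$ to effort $2$. This ratio depends only on the likelihood ratio at which the agent switches bets. The increase is positive only for switching points in $(1/9,9)$, and the ratio is monotone between the breakpoints $1/9,\,2/3,\,3/2,\,9$. Its minimum is $49/6$, attained at $3/2$. Inducing effort $2$ therefore costs at least $0.0045\cdot49/6=0.03675$. The contract below attains this bound and also deters effort $0$. Its net payoff exceeds $V(1)$, so it is optimal.

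| Contract | Parameters | Effort | $V$ | $T$ | $V-T$ |
|---|---|---|---|---|---|
| Best linear share | share $9/350$ | 1 | 1.0583 | 0.0272 | 1.0311 |
| Optimal | $r_1=0.09,\ r_2=0.036$ | 2 | 1.1083 | 0.0368 | 1.0716 |

**Interpretation.** The firm invests at beliefs above $1/3$, but the pay cutoff is $\hat q=3/7$. Placing the cutoff at the weakly favorable finding makes that finding as unrewarding as possible, and weak findings are typical of low effort.

## 5 Conclusion

In the two state model, the optimality of three tiers does not depend on binary findings or on convex costs. It follows from a ranking of efforts by the kinds of errors they produce. With a cap and return densities satisfying MLRP, the same ranking delivers a single bonus with two hurdles.

**Managerial implications.** When deeper diligence sharpens evidence in the sense of Definition 1, a firm can ask for detailed assessments and still base pay on a coarse classification. A richer menu may be worthwhile when analysts can switch between dissimilar methods, such as a quick screen and a full valuation.

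## A Proofs of Optimal Contracts

We use two classical theorems.

- *Poincaré–Miranda.* Let $\phi_1,\phi_2$ be continuous on a closed rectangle. If $\phi_i\le0$ where coordinate $i$ is smallest and $\phi_i\ge0$ where it is largest, then $\phi_1$ and $\phi_2$ have a common zero.
- *Tarski.* A coordinatewise nondecreasing map of a closed rectangle into itself has a fixed point.

We also use an elementary fact. Suppose nonnegative functions satisfy $a(z)a'(z')\ge a(z')a'(z)$ for all $z\in I$ and $z'\in J$. Integrating against any positive measures on $I$ and $J$ gives

$$\int_Ia\int_Ja'\ \ge\ \int_Ja\int_Ia'.\tag{2}$$

**Regret.** Fix a contract $S$. Let $r^l$ maximize $x$ and $r^h$ maximize $y$ over its menu, with maxima $\bar x$ and $\bar y$. Define the *stakes* and the *regret function* by

$$u=\bar x-x(r^h),\qquad w=\bar y-y(r^l),\qquad g(\alpha,\beta)=\min_{(x,y)\in M}\{\alpha(\bar x-x)+\beta(\bar y-y)\}.$$

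On $\mathbb R_+^2$, the function $g$ is concave, homogeneous of degree one, Lipschitz and nondecreasing in each argument. Using $r^h$ and $r^l$ in the minimum gives

$$0\le g(\alpha,\beta)\le\min\{u\alpha,w\beta\}.$$

Put $g_0=g(1,1)$, so that $g_0\le\min\{u,w\}$. Then

$$T(e;S)=\bar x+\bar y-R_g(e),\tag{3}$$

where

$$R_g(e)=\int g(dP_e^l,dP_e^h)=N_eg_0+\mathbb E_e^l[g(1,L);L>1]+\mathbb E_e^h[g(1/L,1);L<1].$$

Conclusive signals contribute nothing to $R_g$, because $g$ vanishes on the axes.

**Lemma 1 (Less effort).** *Suppose $g_0>0$, and fix an effort $e^*$. There are $u'\in[g_0,u]$ and $w'\in[g_0,w]$ such that $\tilde g(\alpha,\beta)=\min\{u'\alpha,w'\beta\}$ satisfies*

$$R_{\tilde g}(e)-R_g(e)\ \ge\ R_{\tilde g}(e^*)-R_g(e^*)\ \ge\ 0\qquad\text{for all }e\preceq e^*.$$

*Proof.* For $(u',w')\in[g_0,u]\times[g_0,w]$ and $z\ge1$, define

$$d_+(z)=\min\{u',w'z\}-g(1,z),\qquad d_-(z)=\min\{u'z,w'\}-g(z,1).$$

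Both equal $d_0=\min\{u',w'\}-g_0\ge0$ at $z=1$. Let

$$D_e^+=\mathbb E_e^l[d_+(L);L>1],\qquad D_e^-=\mathbb E_e^h[d_-(1/L);L<1].$$

Then

$$R_{\tilde g}(e)-R_g(e)=N_ed_0+D_e^++D_e^-.\tag{4}$$

*Choice of stakes.* If $u'=g_0$, then $d_+\le0$, because $g(1,z)\ge g_0$. If $u'=u$, then $d_+\ge0$, because $g(1,z)\le u$ and $g(1,z)\le g(z,z)=zg_0\le w'z$. In the same way, $d_-\le0$ if $w'=g_0$, and $d_-\ge0$ if $w'=w$.

Set $\phi_1=D_{e^*}^+$ if $A_{e^*}^+(1)>0$, and $\phi_1=u'-u$ otherwise. Set $\phi_2=D_{e^*}^-$ if $A_{e^*}^-(1)>0$, and $\phi_2=w'-w$ otherwise. These functions are continuous and satisfy the Poincaré–Miranda conditions. Fix a common zero. Since $A^\pm_{e^*}(1)=0$ forces $D^\pm_{e^*}=0$, in every case

$$D_{e^*}^+=D_{e^*}^-=0.$$

*Comparison.* Let $e\preceq e^*$. We show that $D_e^+\ge0$. If $A_{e^*}^+(1)=0$, then $u'=u$ and $d_+\ge0$, and the claim follows. So assume $A_{e^*}^+(1)>0$.

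The function $g(1,\cdot)$ is concave and nondecreasing, and it vanishes at zero. Its slope on $[1,\infty)$ therefore lies in $[0,g_0]\subseteq[0,w']$. Hence the bounded Lipschitz function $d_+$ is nondecreasing up to $z_0=\max\{1,u'/w'\}$ and nonincreasing afterwards. By Fubini's theorem, $D_e^+=U_e-W_e$, where

$$U_e=d_0A_e^+(1)+\int_1^{z_0}d_+'(z)A_e^+(z)\,dz,\qquad W_e=\int_{z_0}^\infty|d_+'(z)|A_e^+(z)\,dz.$$

By (1) and (2), $U_eW_{e^*}\ge W_eU_{e^*}$. We also know that $U_{e^*}=W_{e^*}$. If this common value is positive, then $U_e\ge W_e$.

If it is zero, use the inequality $A_e^+(z)A_{e^*}^+(1)\le A_e^+(1)A_{e^*}^+(z)$ from (1). It shows that $A_e^+(z)=0$ at every finite $z$ with $A_{e^*}^+(z)=0$. Thus $W_e=0\le U_e$.

So $D_e^+\ge0$, and exchanging the states gives $D_e^-\ge0$. The lemma follows from (4) and $N_e\ge N_{e^*}$. ∎

**Cheapest schedules.** Among admissible schedules, with or without a cap, define

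$$\eta_l(X)=\min\{y(r):x(r)=X\},\qquad \eta_h(Y)=\min\{x(r):y(r)=Y\}.$$

Both functions are nondecreasing, because a schedule can be scaled down. In each of our settings the first minimum is attained by the following schedule $s^l_X$.

- *Finite support, no cap.* Pay only at $v_-$. This is optimal because every schedule satisfies $y(r)\ge x(r)\,pf_h(v_-)/((1-p)f_l(v_-))$.
- *Densities with MLRP, cap $B$.* Pay $B\,\mathbf 1\{v\le\underline v\}$, where $(1-p)BF_l(\underline v)=X$.
- *Finite support, cap $B$.* Pay $B$ on returns in increasing order of $f_h/f_l$ until $x=X$. At most one return receives a partial payment.

The last two cases follow from the Neyman–Pearson argument. Suppose $s$ pays $B$ where $f_h<kf_l$ and zero where $f_h>kf_l$. Then $\int(r-s)(f_h-kf_l)\ge0$ for every admissible $r$, so $x(r)=x(s)$ implies $y(r)\ge y(s)$. If a threshold is an endpoint of the interval, the constraint determines $r$ almost everywhere.

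Exchanging the states gives a schedule $s_Y^h$ that attains $\eta_h(Y)$. These descriptions also show that $\eta_l$ and $\eta_h$ are continuous. Let $S_{X,Y}$ be the menu $\{s_X^l,s_Y^h\}$. In each setting it has the form asserted in the corresponding theorem, and $S_{0,0}$ is the zero contract.

**Lemma 2 (Smaller stakes are cheaper).** *If $0<u'\le u$ and $0<w'\le w$, there are $X\le\bar x$ and $Y\le\bar y$ such that*

$$T(e;S_{X,Y})=X+Y-R_{\tilde g}(e)\quad\text{for all }e,$$

*where $\tilde g(\alpha,\beta)=\min\{u'\alpha,w'\beta\}$.*

*Proof.* On $[0,\bar x]\times[0,\bar y]$, consider the nondecreasing map

$$(X,Y)\mapsto\big(u'+\eta_h(Y),\ w'+\eta_l(X)\big).$$

We have $\eta_h(Y)\le\eta_h(\bar y)\le x(r^h)=\bar x-u$, and likewise $\eta_l(X)\le\bar y-w$. So the map sends the rectangle into itself, and it has a fixed point by Tarski's theorem. At that point the two schedules have payoff pairs $(X,Y-w')$ and $(X-u',Y)$. Their regret function is $\tilde g$, and (3) gives the claim. ∎

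**Lemma 3 (More effort).** *Let $e\preceq e'$ and $\tau_e>0$. Then $\tau_{e'}\ge\tau_e$, and for every contract $S$,*

$$\frac{V(e')-V_0}{\tau_{e'}}\ge\frac{V(e)-V_0}{\tau_e},\qquad \frac{T(e';S)}{\tau_{e'}}\le\frac{T(e;S)}{\tau_e}.$$

*In particular, if $V(e)-T(e;S)\ge V_0$, then $V(e')-T(e';S)\ge V(e)-T(e;S)$.*

*Proof.* An effort has $\tau=0$ exactly when $N=1$, so $\tau_{e'}>0$. Let $m$ be Lebesgue measure on $[1,\infty)$ together with a unit mass at $\infty$. For $t\ge1$,

$$\int(dP_e^h-t\,dP_e^l)_+=\int_{[t,\infty]}A_e^+\,dm.$$

The same identity holds for $A_e^-$ with the states exchanged. Taking $t=1$ gives $\tau_e=\int A_e^\pm\,dm$.

*Value.* Put $k_h=p(\mu_h-1)$ and $k_l=(1-p)(1-\mu_l)$. Then $V(e)=1+\int(k_h\,dP_e^h-k_l\,dP_e^l)_+$, and so

$$V(e)-V_0=\begin{cases}k_h\int_{[k_l/k_h,\infty]}A_e^+\,dm&\text{if }k_l\ge k_h,\\[2pt] k_l\int_{[k_h/k_l,\infty]}A_e^-\,dm&\text{if }k_l<k_h.\end{cases}$$

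By (1) and (2), the share of $\int A^\pm dm$ that lies in an upper interval is at least as large under $e'$ as under $e$. This proves the inequality for $V$.

*Payment.* Let $\nu_e$ be the distribution of $L$ under the positive measure $P_e^h-P_e^l$ restricted to $\{L>1\}$. It has total mass $\tau_e$. For finite $z>1$, its masses on $(1,z]$ and on $(z,\infty]$ are

$$H_e=\int_1^z\big(A_e^+(s)-A_e^+(z)\big)\,ds,\qquad K_e=(z-1)A_e^+(z)+\int_{(z,\infty]}A_e^+\,dm.$$

We claim that $H_eK_{e'}\ge H_{e'}K_e$.

If $A_e^+(z)>0$, put $\rho=A_{e'}^+(z)/A_e^+(z)$. By (1), $A_{e'}^+\le\rho A_e^+$ on $[1,z]$ and $A_{e'}^+\ge\rho A_e^+$ on $[z,\infty]$. Hence $H_{e'}\le\rho H_e$ and $K_{e'}\ge\rho K_e$, which gives the claim.

If $A_e^+(z)=0$, then $H_e=\int_1^zA_e^+\,dm$ and $K_e=\int_{(z,\infty]}A_e^+\,dm$. Moreover, $H_{e'}\le\int_1^zA_{e'}^+\,dm$ and $K_{e'}\ge\int_{(z,\infty]}A_{e'}^+\,dm$. The claim follows from (2).

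Thus $\nu_{e'}/\tau_{e'}$ first order stochastically dominates $\nu_e/\tau_e$. The part of $T(e;S)$ earned on $\{L>1\}$ is $\int\psi\,d\nu_e$, where

$$\psi(z)=\max_{(x,y)\in M}\Big\{y+\frac{x+y}{z-1}\Big\},\qquad z\in(1,\infty].$$

Limited liability makes $\psi$ nonnegative and nonincreasing. So this part of the payment, divided by $\tau$, is weakly smaller under $e'$. Exchanging the states gives the same conclusion on $\{L<1\}$.

Applying these two conclusions to the contract that always pays $1$ yields $(1-N_{e'})/\tau_{e'}\le(1-N_e)/\tau_e$. Since $N_{e'}\le N_e<1$, it follows that $\tau_{e'}\ge\tau_e$. The remaining part of the payment is $N\max_M(x+y)$, and its ratio to $\tau$ is therefore also weakly smaller under $e'$. This proves the inequality for $T$.

Finally, $V-V_0-T$ is the product of $\tau$ and $(V-V_0-T)/\tau$. Under the last hypothesis, both factors are nonnegative at $e$ and weakly larger at $e'$. ∎

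**Proof of Theorems 1 and 2.**

*Reduction to two schedules.* Let $S$ be any admissible contract, and let $e^*$ be the effort it induces. The zero contract earns at least $V_0$, so it is weakly better if $\mathrm{Rev}(S)\le V_0$. It is also weakly better if $g_0=0$. In that case $g\equiv0$, so pay does not depend on effort and the two contracts have the same best responses.

Suppose therefore that $\mathrm{Rev}(S)>V_0$ and $g_0>0$. Then $\tau_{e^*}>0$. Take $(u',w')$ from Lemma 1 and $S'=S_{X,Y}$ from Lemma 2. By (3),

$$T(e^*;S')\le T(e^*;S),$$

and for every $e\preceq e^*$,

$$T(e^*;S')-T(e;S')\ \ge\ T(e^*;S)-T(e;S)\ \ge\ c(e^*)-c(e).$$

By Assumption 1, the agent has a best response to $S'$. If that response lies below $e^*$, the last display shows that $e^*$ is also a best response. By Assumption 2, there is thus always a best response $e'$ with $e^*\preceq e'$. Since $V(e^*)-T(e^*;S')\ge\mathrm{Rev}(S)>V_0$, Lemma 3 gives

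$$\mathrm{Rev}(S')\ \ge\ V(e')-T(e';S')\ \ge\ V(e^*)-T(e^*;S')\ \ge\ \mathrm{Rev}(S).$$

*Existence.* It remains to show that some $S_{X,Y}$ is best within this family. We have $T(e;S_{X,Y})\ge\max\{X,Y\}$ and $V\le1+p\mu_h$, so we may restrict $(X,Y)$ to a compact rectangle.

The functions $V$ and $T$ are expectations of continuous functions of the posterior, so they are continuous in $e$. Moreover, $T(e;S_{X,Y})$ is continuous in $(X,Y)$, uniformly in $e$. Hence $T-c$ is jointly upper semicontinuous, and $\max_e(T-c)$ is continuous in $(X,Y)$. The triples $(X,Y,e)$ in which $e$ is a best response therefore form a nonempty compact set. The continuous function $V-T$ attains its maximum on this set. ∎

## B Additional Proofs

### B.1 Technologies Satisfying the Order

**Proof of Proposition 1.** The posterior has density $(1-q)\pi_e/(1-p)$ in state $l$ and $q\pi_e/p$ in state $h$. For finite $z<z'$, apply (2) with the state $l$ weight to the sets $\{z<L\le z'\}$ and $\{z'<L<\infty\}$. This gives

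$$\big(A_e^+(z)-A_e^+(z')\big)A_{e'}^+(z')\ \ge\ A_e^+(z')\big(A_{e'}^+(z)-A_{e'}^+(z')\big),$$

which is (1). For $z'=\infty$, use $\{z<L<\infty\}$ with the state $l$ weight and $\{q=1\}$ with the state $h$ weight. The other sign is symmetric. Applying (2) to $\{p\}$ and its complement gives $N_e(1-N_{e'})\ge N_{e'}(1-N_e)$, that is, $N_e\ge N_{e'}$.

For the examples, take $e<e'$. We may assume that $e$ is informative.

In case (a), there is one atom on each side of $p$ and both move outward, so the density condition holds. In case (c), $A_e^\pm$ is proportional to $e$, and $N_e$ is nonincreasing in $e$. In case (d), the density ratio is proportional to $(q^p(1-q)^{1-p})^{1/e'-1/e}$, which increases as $q$ moves away from $p$.

In case (b) with Gaussian noise, $\log L=2e\sigma$. In either state, the ratio of its densities under $e'$ and $e$ at a point $s$ is the same constant times

$$\exp\{s^2(1/e^2-1/e'^2)/8\}.$$

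This increases in $|s|$, so the density condition holds.

For logistic noise, write $k=\exp(2e)$ and $a=P_e^l[\sigma>s]$. Then $P_e^h[\sigma>s]=ka/(1+(k-1)a)$, so the likelihood ratio at $s$ is $k/(1+(k-1)a)^2$. For Laplace noise, $\log L$ equals $2\sigma$ truncated to $[-2e,2e]$. These give, respectively,

$$A_e^\pm(z)=\frac{(\exp(e)-\sqrt z)_+}{(\exp(2e)-1)\sqrt z},\qquad A_e^\pm(z)=\frac{\mathbf 1\{z<\exp(2e)\}}{2\exp(e)\sqrt z}.$$

In both cases $N_e=A_e^\pm(\infty)=0$. The support of $A_e^\pm$ expands with $e$, and $A_{e'}^\pm/A_e^\pm$ is nondecreasing on that support. Hence (1) holds. ∎

### B.2 Failure of Three Tiers

**Proof of Theorem 3.** We treat a violation for the sign $+$. For the other sign, exchange the state labels and replace each return $v$ below by $2-v$.

*A regret function with two kinks.* For $s>0$, let $G_s(e)=\int\min\{s\,dP_e^l,dP_e^h\}$, and define $G_\infty$ as the limit. For $s\ge1$,

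$$G_s(e)=1-\tau_e+\int_1^sA_e^+(z)\,dz.$$

So $G_s(P)$ is continuous and strictly increasing on $[1,\infty]$. Viewed as a function of $G_s(P)$, the quantity $G_s(Q)$ has right derivative $A_Q^+(s)/A_P^+(s)$. The violation of (1) says that this derivative is not nonincreasing, so the function is not concave. Hence there are $1\le t_1<t<t_2<\infty$ and $\lambda\in(0,1)$ such that

$$g(\alpha,\beta)=\lambda\min\{t_1\alpha,\beta\}+(1-\lambda)\min\{t_2\alpha,\beta\}$$

satisfies

$$R_g(P)=G_t(P),\qquad R_g(Q)>G_t(Q).\tag{5}$$

Put $u=\lambda t_1+(1-\lambda)t_2$. Note that $R_g\le1$, with equality at the uninformative effort $\varnothing$.

*The fourth effort.* For an integer $n\ge2$, let

$$\varphi=s_+\mathbf 1\{L>n\}+s_-\mathbf 1\{L<1/n\},$$

where $s_\pm\in(0,1/2]$ are chosen so that $\varphi$ has the same mean $\varepsilon$ under $P^l$ and $P^h$. This is possible because $P^h-P^l$ is strictly positive on the first set and strictly negative on the second. Define the experiments

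$$P_n=(1-\varphi)P/(1-\varepsilon),\qquad Z_n=\varphi P/\varepsilon.$$

Both have likelihood ratio $L$, and $P_n\preceq P$ by Proposition 1. The value of $\tau$, or of any expected regret, at $P$ is the average of its values at $P_n$ and $Z_n$ with weights $1-\varepsilon$ and $\varepsilon$.

The experiment $Z_n$ points the wrong way with probability at most $1/n$ in each state. Therefore

$$\tau_{Z_n}\ge1-2/n,\qquad R_g(Z_n)\le(u+1)/n.$$

Since $A_P^+(1)>0$ implies $\tau_P<1$, we get $\tau_{P_n}<\tau_P$ for large $n$.

*The environment.* Let $E=\{\varnothing,Q,P_n,P\}$ and $c(e)=\delta(1-R_g(e))$, where $\delta>0$ is chosen at the end. Let $p=1/n$ and $\hat v=2/(1+p)$. The return is $\hat v$ in state $h$, and it is $0$ or $\hat v$ with equal probability in state $l$. The prior mean return is $1$, so

$$V(e)=1+\kappa\tau_e,\qquad \kappa=p(1-p)/(1+p).$$

A pair $(x,y)$ comes from a nonnegative schedule exactly when $y\ge0$ and $x\ge ky$, where $k=(n-1)/2$. Let $S^\circ$ offer $\delta$ times the three pairs

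$$(k+u,\,0),\qquad(k+(1-\lambda)t_2,\,\lambda),\qquad(k,\,1).$$

Its regret function is $\delta g$, so $T(e;S^\circ)=\delta(k+u+1-R_g(e))$. The agent is indifferent among all four efforts.

*Three tier contracts have one kink.* Write a schedule as $(r(0),r(\hat v))$, with entries in $\{0,r_1,r_2\}$ and $r_1\le r_2$. Discard the schedules that are coordinatewise dominated. Three can remain only if they are $(0,r_2)$, $(r_1,r_1)$ and $(r_2,0)$. In that case the last is weakly worse than the first in both states.

So at most two schedules matter, and the regret function is $\min\{u'\alpha,w'\beta\}$, where $u',w'\ge0$ are the contract's stakes. Feasibility gives $\bar y\ge w'$ and $\bar x\ge u'+k\bar y$. The expected regret is at most $w'$. By (3), the expected payment is therefore at least $kw'$.

*They cannot match $S^\circ$.* We claim that for large $n$, every three tier contract that makes $P$ a best response pays strictly more at $P$ than $S^\circ$ does. By scaling, it suffices to take $\delta=1$.

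Suppose the claim fails for infinitely many $n$. Let $(u_n,w_n)$ be the stakes of an offending contract, $g_n$ its regret function, and $\Delta_n=R_{g_n}-R_g$. The payment bound gives $kw_n\le k+u+1$. The incentive constraints read

$$\Delta_n(e)\ge\Delta_n(P)\quad\text{for all }e\in E.$$

Since $\Delta_n(P)=(1-\varepsilon)\Delta_n(P_n)+\varepsilon\Delta_n(Z_n)$, the constraint for $P_n$ implies $\Delta_n(P)\ge\Delta_n(Z_n)\ge-(u+1)/n$. Combining this with the constraint for $\varnothing$,

$$-\frac{u+1}{n}\ \le\ \Delta_n(P)\ \le\ \min\{u_n,w_n\}-1\ \le\ w_n-1\ \le\ \frac{2(u+1)}{n-1}.$$

Thus $\Delta_n(P)\to0$, $w_n\to1$ and $\liminf u_n\ge1$. Along a subsequence, $u_n/w_n\to s\in[1,\infty]$. Then $R_{g_n}(e)\to G_s(e)$ for $e\in\{P,Q\}$.

By (5), $G_s(P)=G_t(P)$, so $s=t$. It follows that $\Delta_n(Q)\to G_t(Q)-R_g(Q)<0$. This contradicts $\Delta_n(Q)\ge\Delta_n(P)\to0$, and the claim is proved.

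*Choice of $\delta$.* Fix such a large $n$, and take $\delta$ so small that

$$\delta(k+u+1)<\kappa\big(\tau_P-\max\{\tau_Q,\tau_{P_n}\}\big).$$

Then $S^\circ$ earns strictly more than any contract that induces an effort other than $P$. By the claim, it also earns strictly more than any three tier contract that induces $P$. Setting $P'=P_n$ completes the proof. ∎

**The Gaussian example.** Here $A_Q^+$ equals $0.4$ on $[1,3/2)$ while $A_P^+$ is strictly decreasing, so (1) fails. Also $\tau_Q=0.2<\tau_P$.

Lemma 3 holds for all weights $k_l,k_h>0$. Hence $P$ is at least as valuable as $P_n$ in every two action problem, which for two states is Blackwell dominance (Blackwell, 1953). Under $P_n$, the sign of $\sigma$ is wrong with probability at most $2\Pr[\xi>1]<0.4$ in each state, so $Q$ is a garbling of $P_n$. The four efforts therefore form a Blackwell chain. Costs are nondecreasing along it because $g$ is concave.

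### B.3 Two Tiers Are Not Enough

In the example of Section 3, learning the state raises expected pay by $g_0$. A contract that induces learning must have $g_0\ge c$, so it pays

$$\bar x+\bar y\ \ge\ u+w\ \ge\ 2g_0\ \ge\ 2c.$$

Equality forces $\bar x=u=c$ and $\bar y=w=c$. Then $r^l$ pays $3c/2$ at $v=0$ and zero at $v=2$, while $r^h$ pays zero at $v=0$ and $3c$ at $v=2$. These two schedules do induce learning. The information is worth $1/3>2c$, so every optimal contract contains all three payments. ∎
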